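\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathring{\triangle}_c}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\xx}{\mathsf{x}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\End}{End}

\title{Entropic Sigma Flows with a Fixed Metric:\\ Stable Label Oscillations and Arbitrary Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

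\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the \emph{entropic sigma-$\alpha$ flow}, a geometric PDE for data labeling due to Cassel, Boll, Petra, Albers and Schn\"orr, can keep changing its labels forever when the domain metric is fixed. We answer the question for every $\alpha$-connection and every number $c$ of labels.

If $\alpha\in\{0,1\}$ or $c=2$, the flow is a gradient system. In all other cases it is \emph{universal} on every closed connected domain of dimension at least two, including the image torus. By the choice of the metric alone, any smooth flow on any closed manifold is reproduced on an invariant manifold, up to a small perturbation and a constant change of time scale. The corresponding states display any prescribed family of images, up to a small error outside a set of small volume.

For $\alpha<1$ the invariant manifold is attracting. Thus stable cycles of labelings and chaotic attractors occur with three labels, for connections arbitrarily close to the Levi-Civita connection of the Fisher--Rao metric.
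\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Overview, Motivation}

Sigma flows \cite{CBP} label data on a closed Riemannian manifold $(M,h)$ by evolving a map $p$ from $M$ to the open probability simplex $\Sc$. With $p=\sm(v)$, the entropic sigma-$\alpha$ flow \cite[Def.~4.25, Prop.~4.27]{CBP} reads
\begin{equation}\label{eq:flow}
\partial_t v=\Pi_0\Big(\Delta_h v+\frac{1-\alpha}{2}\la \dd\log p,\dd\log p\ra_h+m^2v\Big).
\end{equation}
Here $\sm$ is the softmax function, $\Pi_0$ subtracts the mean of the components, the pairing acts componentwise, and $m^2>0$. In this paper $h$ is smooth and depends on neither time nor state.

Three observations of \cite{CBP} lead to our question.
\begin{enumerate}[(1)]
\item For $\alpha=0$, the flow descends the \emph{entropic harmonic energy}. The other values of $\alpha$ are obtained by changing the connection in the tension field, with no accompanying energy.
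\item In the experiments of \cite[Sec.~5.5]{CBP}, the parameter $\alpha$ influences only the \emph{speed} of convergence.
\item In the experiments of \cite[Sec.~5.6]{CBP}, a single fixed metric can \emph{store} a complicated labeling.
\end{enumerate}
We ask whether (2) reflects a gradient structure for all $\alpha$, and if not, which \emph{motions} of labelings a fixed metric can store. There are reasons to expect few. The Laplace--Beltrami operator is self-adjoint, the reaction term is a gradient, and all labels are treated alike. Nevertheless, apart from three exceptional cases, a fixed metric can approximately store every finite-dimensional motion.

\subsection{Related Work}
\subsubsection{Assignment Flows and Sigma Flows}

Assignment flows on graphs converge under a symmetry condition on the weights, and may fail to do so without it \cite{ZZS}. The weights that arise from a metric are symmetric, so the mechanism found below is a different one: it comes from the geometry of the target. Harmonic maps for $\alpha$-connections were studied in \cite{Uoh}. The escort coordinates in which $\alpha$-geodesics are straight are known in information geometry \cite{OMA}.

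\subsubsection{Realization of Vector Fields}

Pol\'a\v{c}ik \cite{Pol} realized a dense set of vector fields in scalar parabolic equations by choosing the nonlinearity. Dancer and Pol\'a\v{c}ik \cite{DP} treated spatially homogeneous equations, choosing both the nonlinearity and the domain. The closest results to ours are those of Vakulenko \cite{Vak00,Vak18}, who obtained arbitrary structurally stable attractors in reaction-diffusion systems by adjusting parameters such as diffusion coefficients and spatially varying sources. We borrow from this work the strategy of passing through quadratic systems and neural networks by successive slow-fast reductions.

Nijholt, Pereira, Queiroz and Turaev \cite{NPQT} produced chaos in networks of identical cells by choosing the coupling matrix. The metric serves as the parameter in universality results for the Euler equations \cite{Tao,TdL}, where the dimension of the domain grows with the dynamics to be realized. The reduction of semilinear equations on dumbbell domains to ODEs goes back to \cite{HV,Mor}.

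These results do not cover \eqref{eq:flow}. Its nonlinearity is prescribed and has no spatial dependence, all components diffuse at the same rate, and we fix the manifold $M$ in advance.

\subsubsection{Machine Learning and Control}

A relation between discrete sigma flows and transformers is described in \cite[Sec.~5.3]{CBP}. For self-attention dynamics, periodic orbits and numerical evidence of chaos were recently given in \cite{MJ}. Section \ref{sec:quad} uses linear filters followed by a static nonlinearity, an idea familiar from system approximation and reservoir computing \cite{BC,HHD}. It also uses Takens' theorem \cite{Tak}, stabilization by weighted Gramians \cite{Kom}, and the density argument for ridge functions from \cite{LLPS}.

\subsection{Contribution and Organization}

Our main result is Theorem \ref{thm:main}. Together with the elementary Proposition \ref{prop:gradient}, it gives the following classification on every closed connected $M$ with $\dim M\ge2$.
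\begin{center}
\begin{tabular}{ll}
$c=2$ or $\alpha\in\{0,1\}$ & gradient system for every metric\\
$c\ge3$, $\alpha<1$, $\alpha\ne0$ & arbitrary dynamics on attracting invariant manifolds\\
$c\ge3$, $\alpha>1$ & arbitrary dynamics on normally hyperbolic invariant manifolds
\end{tabular}
\end{center}
The realized solutions are not restricted to small amplitude. Their spatial appearance is prescribed along with their dynamics.

Our metrics consist of bodies joined by thin necks. Since a cycle of necks would add a handle to $M$, the whole construction is carried out on \emph{trees}.
\begin{description}
\item[Section \ref{sec:prelim}] introduces coordinates and states the persistence theorems that we use.
\item[Section \ref{sec:quad}] proves universality for a class of quadratic ODEs on trees.
\item[Section \ref{sec:trees}] realizes these ODEs by discrete sigma flows. The condition $\alpha\neq0$ enters here.
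\item[Section \ref{sec:pde}] passes from trees to metrics on $M$ and proves the main result.
\item[Section \ref{sec:concl}] concludes, and Appendix \ref{app} lists the main symbols.
\end{description}

\section{Information Geometry and Invariant Manifolds}\label{sec:prelim}
\subsection{Basic Notation}

Let $M$ be closed and connected, of dimension $d\ge2$. Put
\[
n=c-1,\qquad \beta=\frac{1-\alpha}{2},\qquad T_0=\Big\{v\in\R^c:\sum_i v_i=0\Big\},\qquad o=\frac1c\mathbf 1 .
\]
The unit vectors of $\R^c$ are $\mathbf u_i$. Products, powers and logarithms of vectors act componentwise, and $x\otimes y$ is the map $z\mapsto\la y,z\ra x$. A matrix is \emph{Hurwitz} if its eigenvalues have negative real part.

Rescaling $h$ and $t$ reduces \eqref{eq:flow} to $m^2=1$, which we assume from now on. The equation then has the form
\begin{equation}\label{eq:v}
\partial_tv=\Delta_hv+\Gamma_v(\dd v,\dd v)+v,\qquad v(t,\cdot)\colon M\to T_0,
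\end{equation}
where $\Gamma_v(x,y)=\beta\,\Pi_0\big((x-\la p,x\ra\mathbf 1)(y-\la p,y\ra\mathbf 1)\big)$ is analytic in $v$ and the two differentials are contracted with $h$. It generates a local semiflow on $C^1(M,T_0)$.

\begin{proposition}[gradient cases]\label{prop:gradient}
If $\alpha\in\{0,1\}$ or $c=2$, then for every $h$ there is a continuous functional on $C^1(M,T_0)$ that strictly decreases along nonstationary solutions. In particular, every recurrent solution is stationary.
\end{proposition}
\begin{proof}
For $\alpha=0$, take the entropic harmonic energy \cite[Def.~4.16]{CBP}. For $\alpha=1$, take $\frac12\int_M(|\dd v|^2-|v|^2)$. For $c=2$, an affine parameter $u$ of the connection is a global coordinate. The equation becomes $\partial_tu=\Delta_hu-W'(u)$ for a smooth function $W$, and we take $\int_M(\frac12|\dd u|^2+W(u))$.
\end{proof}

\emph{For the rest of the paper, $c\ge3$ and $\alpha\notin\{0,1\}$.}

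\subsection{Escort Coordinates}

Set $w=\sm(\beta v)\in\Sc$ and
\begin{gather*}
V(w)=w\log w-\la w,\log w\ra w,\qquad
\sigma(w)=\Big(\sum_iw_i^{1/\beta}\Big)^{-2\beta},\\
\bar\sigma(w,w')=\int_0^1\sigma\big((1-s)w+sw'\big)\,\dd s .
\end{gather*}

\begin{lemma}[sigma flow in escort coordinates]\label{lem:escort}
Equation \eqref{eq:v} is equivalent to
\begin{equation}\label{eq:w}
\partial_tw=\sigma(w)^{-1}\operatorname{div}_h\big(\sigma(w)\nabla w\big)+V(w).
\end{equation}
Any $w,w'\in\Sc$ are joined by a unique $\alpha$-geodesic on $[0,1]$. It depends analytically on its endpoints, traces the straight segment, and has initial velocity
\begin{equation}\label{eq:log}
\Log_w(w')=\frac{\bar\sigma(w,w')}{\sigma(w)}\,(w'-w).
\end{equation}
\end{lemma}
\begin{proof}
The vectors $v$ and $\log p$ differ by a multiple of $\mathbf 1$. Hence $u=p^\beta$ satisfies $\partial_tu=\Delta_hu+u\log u+\lambda u$ with a scalar function $\lambda$. Since $u=\sigma(w)^{1/2}w$, we get
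\[
\partial_tw=\Delta_hw+\la\dd\log\sigma(w),\dd w\ra_h+w\log w+\lambda'w .
\]
Summing the components gives $\lambda'=-\la w,\log w\ra$, which proves \eqref{eq:w}. The same computation turns the geodesic equation into $(\sigma(\gamma)\gamma')'=0$. Thus $\sigma(\gamma)\gamma'$ is constant, and integration over $[0,1]$ identifies the constant as $\bar\sigma(w,w')(w'-w)$. Conversely, this equation determines a parametrization of the segment, which is analytic in the endpoints by the implicit function theorem.
\end{proof}

For $y\in T_0$ and $\nu=1/\beta$, Taylor expansion gives
\begin{align}
V(o+y)&=y+Q(y)+O(|y|^3),\qquad Q(y):=\frac c2\,\Pi_0(y^2),\label{eq:Q}\\
\frac{\sigma(o+y)}{\sigma(o)}&=1-c(\nu-1)\sum_iy_i^2-\frac{c^2}3(\nu-1)(\nu-2)\sum_iy_i^3+O(|y|^4).\label{eq:sigma}
\end{align}
In particular, $\Log_{o+y}(o+y')=y'-y$ up to terms of order three. The vectors $\mathbf a_i=\frac2{c-2}\Pi_0\mathbf u_i$ satisfy $Q(\mathbf a_i)=\mathbf a_i$, and $DQ(\mathbf a_i)$ has the eigenvalues $2$ and $-2/(c-2)$.

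\subsection{Persistence of Invariant Manifolds}

Fix an integer $r\ge2$ and a closed manifold $X$. Let $(\Phi^t)_{t>0}$ be a local semiflow of $C^r$ maps on a Banach space $\mathbb E$. Suppose that it restricts to a flow on $\mathcal Y=\iota(X)$, where $\iota$ is a $C^r$ embedding. We regard the generator of this flow as a vector field on $X$.

We call $\mathcal Y$ \emph{normally hyperbolic} if there are rates $\lambda_\perp>r\lambda_\parallel\ge0$ with two properties. First, $\|D\Phi^t|_{T\mathcal Y}\|\le Ce^{\lambda_\parallel|t|}$ for $t\in\R$. Second, $\mathbb E/T\mathcal Y$ splits continuously and invariantly into a part of finite rank that expands at rate at least $\lambda_\perp$ and a part that contracts at rate at least $\lambda_\perp$. If the expanding part is zero, $\mathcal Y$ is \emph{attracting}. It then attracts a neighbourhood exponentially.

We will use two simple facts. The rate $\lambda_\parallel$ can be taken small if the generator is $C^1$-small. If the normal linearization is block triangular, it suffices to check the rates on the diagonal blocks.

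A family of systems \emph{inherits} $\mathcal Y$ if, for small values of its parameter, it has normally hyperbolic manifolds parametrized by $X$ with the same expanding rank as $\mathcal Y$, such that the generators converge in $C^{r-1}(X)$ to the original generator and the original variables converge uniformly as functions on $X$.

\begin{theorem}[persistence \cite{Fen,HPS,Rue,BLZ}]\label{thm:pers}
Let $\mathcal Y$ be normally hyperbolic for $\Phi$.
\begin{enumerate}[(a)]
\item If $\Phi_\delta^t\to\Phi^t$ in $C^r$ near $\mathcal Y$, uniformly for $t\in[1,2]$, then $\Phi_\delta$ inherits $\mathcal Y$.
\item Consider a smooth ODE $\dot y=f(y,x,\delta)$, $\delta\dot x=g(y,x,\delta)$. Suppose that near $\mathcal Y$ the equation $g(y,x,0)=0$ has a smooth solution $x_0(y)$ at which $D_xg$ is Hurwitz, and that $\Phi$ is the flow of $f(y,x_0(y),0)$. Then the ODE inherits $\mathcal Y$ as $\delta\downarrow0$, and $x-x_0(y)\to0$ on the inherited manifolds.
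\item Append a smooth equation $\dot x=g(y,x)$ to an ODE with flow $\Phi$. Suppose that a bundle of closed balls over $\mathcal Y$ is strictly forward invariant, and that on it the symmetric part of $D_xg$ is less than $-r\lambda_\parallel I$. Then the bundle contains an invariant $C^r$ graph over $\mathcal Y$, which is normally hyperbolic with the same expanding rank.
\end{enumerate}
\end{theorem}

Part (b) is Fenichel's slow manifold theorem followed by (a). Part (c) is the $C^r$ section theorem \cite[\S3]{HPS}. Part (a) is usually stated for a single map, see \cite[\S4]{HPS}, and \cite[\S14]{Rue}, \cite{BLZ} for noninvertible dynamics on Banach spaces. That statement gives a manifold $\mathcal Y_\delta$ for $\Phi^1_\delta$ which converges to $\mathcal Y$ in $C^r$ and contains every nearby set $S$ with $\Phi^1_\delta(S)=S$. Taking $S=\Phi_\delta^t(\mathcal Y_\delta)$ for $t\in[1,2]$ shows that $\mathcal Y_\delta$ is invariant for all times. The induced flows $\phi_\delta^t$ on $X$ converge in $C^r$ for $t\in[1,2]$, hence for $t\in[0,1]$. Their generators $F_\delta$ converge in $C^{r-1}$ by the classical identity $\phi_\delta^s-\mathrm{id}=(\int_0^sD\phi^t_\delta\,\dd t)F_\delta$, used in charts with a small fixed $s$.

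Until Section \ref{sec:pde} we fix a smooth vector field $F$ on $X$ and smooth maps $R_1,\dots,R_k\colon X\to T_0$.

\begin{definition}[realization]
Consider a class of ODEs, each having $k$ designated outputs with values in $T_0$. The class \emph{realizes} $(F,R)$ if, for every $\delta>0$, some member has a normally hyperbolic manifold $\iota(X)$ with generator $\kappa\tilde F$, where $\kappa>0$ and $\|\tilde F-F\|_{C^{r-1}}<\delta$, on which the outputs are uniformly $\delta$-close to $R_1,\dots,R_k$. It does so \emph{stably} if the manifolds can be chosen attracting.
\end{definition}

Realization passes from one class to another by inheritance. In each step below, the new small parameter is chosen after all previous ones have been fixed.

\section{Quadratic Systems on Trees}\label{sec:quad}

A \emph{quadratic tree system} has a variable $Y_a\in T_0$ at each node of a finite tree and reads
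\begin{equation}\label{eq:quad}
\dot Y_a=s_aQ(Y_a)+A_aY_a+b_a+\sum_{a'\sim a}T_{aa'}Y_{a'},
\end{equation}
with $s_a\ge0$, $b_a\in T_0$ and $A_a,T_{aa'}\in\End(T_0)$. An edge transmits at most $n$ numbers in each direction, however large $\dim X$ is. We therefore begin by encoding the state in a scalar signal.

\subsection{Filters}

Let $N=2\dim X+1$ and $\ee=(1,0,\dots,0)^\top\in\R^N$. Define the matrix $L$ by $(Lz)^1=-z^1$ and $(Lz)^i=z^{i-1}-z^i$ for $i\geq 2$. Its only eigenvalue is $-1$, and the vectors $L^j\ee$ span $\R^N$.

\begin{lemma}[stabilizing feedback]\label{lem:gram}
Let $G$ be a smooth vector field on $X$ and $\zeta\colon X\to\R^N$ a smooth embedding with $G\zeta=L\zeta+u\ee$ for a function $u$. There is a smooth $f$ with $f\circ\zeta=u$ such that the flow of $\dot z=Lz+f(z)\ee$ contracts the normal bundle of $\zeta(X)$ at rate $1$.
\end{lemma}
\begin{proof}
Start with any smooth extension $\tilde f$ of $u\circ\zeta^{-1}$. Let $\phi^t$ be the flow of $G$, let $\Psi^t$ be the linearized flow of $Lz+\tilde f(z)\ee$ on the normal bundle, and let $b$ be the section of that bundle represented by $\ee$. Define
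\[
W(\xx)=\int_0^1(1-t)e^{-2t}\,b_t(\xx)b_t(\xx)^\top\dd t,\qquad b_t(\xx)=\Psi^{-t}b(\phi^t\xx).
\]
This tensor is smooth and positive definite. Indeed, suppose that a covector $\ell_0$ annihilates all $b_t(\xx)$. The solution of $\dot\ell=-\ell(L+\ee\,\dd\tilde f)$ starting at $\ell_0$ then satisfies $\ell\ee=0$ on $[0,1]$. Hence $\dot\ell=-\ell L$ and $\ell_0L^j\ee=0$ for all $j$, so $\ell_0=0$.

Obtain $f$ by adding to $\tilde f$ a function that vanishes on $\zeta(X)$ and has differential $-W^{-1}b$ there. Trivialize the normal bundle along an orbit by $\Psi^t$. The new variational equation is $\dot x=-bb^\top W^{-1}x$, and differentiating the integral gives $\dot W\succeq2W-bb^\top$. Therefore
\[
\frac{\dd}{\dd t}\,x^\top W^{-1}x\le-(b^\top W^{-1}x)^2-2x^\top W^{-1}x .\qedhere
\]
\end{proof}

Let $g(u)=\frac12(1-\sqrt{1-4u})$. For $u<\frac14$ this is the stable equilibrium of $\dot x=x^2-x+u$. A \emph{ridge sum} is a finite sum $\theta_0+\sum_l\theta_l\,g(\la \mathsf a_l,z\ra)$ with $|\la \mathsf a_l,z\ra|\le\frac18$ on the ball under consideration.

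\begin{lemma}[filter systems]\label{lem:filter}
The systems
\begin{equation}\label{eq:filter}
\dot z_0=Lz_0+f_0(z_0)\ee,\qquad \dot z_a=Lz_a+f_{a1}(z_0)\ee\quad(1\le a\le k)
\end{equation}
with outputs $\big(f_{a1}(z_0),f_{a2}(z_a),\dots,f_{an}(z_a)\big)$, where all the functions $f$ are ridge sums, stably realize $(F,R)$. The outputs may be expressed in any fixed basis of $T_0$.
\end{lemma}
\begin{proof}
By \cite[Thm.~3]{Tak}, the map $(\psi,F\psi,\dots,F^{N-1}\psi)$ is an embedding for an open and dense set of pairs of a vector field $F$ and a function $\psi$. After perturbing $F$ and the first coordinates $\psi_a=R_a^1$, we may assume this for $\psi_1,\dots,\psi_k$ and for one further function $\psi_0$. For $\kappa>0$ put
\[
\zeta_a^i=(1+\kappa F)^{N-i}\psi_a\quad(1\le i\le N),\qquad u_a=(1+\kappa F)^N\psi_a .
\]
Each $\zeta_a$ is an embedding, $\kappa F\zeta_a=L\zeta_a+u_a\ee$, and $u_a\to\psi_a$ as $\kappa\to0$.

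Take $f_0$ from Lemma \ref{lem:gram} applied to $\zeta_0$. Choose smooth functions with $f_{a1}\circ\zeta_0=u_a$ and $f_{aj}\circ\zeta_a=R_a^j$ for $j\ge2$. Then $(\zeta_0,\dots,\zeta_k)(X)$ is invariant with generator $\kappa F$. Its normal bundle contracts at rate at least $\frac12$, so it is attracting for small $\kappa$.

Ridge sums are $C^r$-dense on every closed ball. To see this, differentiate $g(\lambda\la\mathsf a,z\ra)$ repeatedly at $\lambda=0$. Since $g^{(j)}(0)\ne0$ for all $j\ge1$, the closure contains every power $\la \mathsf a,z\ra^j$, hence every polynomial. Theorem \ref{thm:pers}(a) completes the proof.
\end{proof}

\subsection{Arrangement on a Tree}

\begin{lemma}[couplings of rank one]\label{lem:rank}
Systems \eqref{eq:quad} with $\operatorname{rank}T_{aa'}\le1$, whose outputs are node variables, stably realize $(F,R)$.
\end{lemma}
\begin{proof}
Choose a basis $e_1,\dots,e_n$ of $T_0$ with $e_2=\mathbf a_1$, so that $Q(e_2)=e_2$. Upper indices denote coordinates in this basis.

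In \eqref{eq:filter} and its outputs, give every ridge term a private copy of the filter that it reads. All copies of a filter receive the same input. Their differences solve $\dot z=Lz$, so the invariant manifold stays attracting, $\kappa$ being small.

Take nodes $H_0,H_a',H_a$ with edges $H_0-H_a'-H_a$. Assign $f_0$ to the coordinate $H_0^2$, $f_{a1}$ to $H_a'^{\,2}$, and $f_{aj}$ to $H_a^j$ for $j\ge2$. For every ridge term $g(\la\mathsf a,z\ra)$ assigned to a node $H$, attach a path
\[
H-U-C_1-\dots-C_N .
\]
The private filter is stored in the first coordinates along this path:
\[
\dot C_1^1=U^1-C_1^1,\qquad \dot C_i^1=C_{i-1}^1-C_i^1\quad(i\ge2).
\]
For the moment, define the other coordinates by algebraic relations:
\begin{gather*}
C_i^2=\mathsf a^iC_i^1+C_{i+1}^2\quad(C^2_{N+1}=0),\qquad U^2=g(C_1^2),\qquad H^j=\theta_0+\sum_l\theta_lU_l^2,\\
H_0^1=H_0^2,\qquad H_a'^{\,1}=H_0^1,\qquad H_a^1=H_a'^{\,2},\qquad U^1=H^1 .
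\end{gather*}
The third relation evaluates the ridge sum assigned to $H^j$. All remaining coordinates are zero. This is the filter system with its private copies, and its outputs are the variables $H_a$. The relations can be evaluated in the order listed, without cycles.

Replace $U^2=g(C_1^2)$ by $\delta\dot U^2=(U^2)^2-U^2+C_1^2$. Replace every other relation $x=\varphi$, except those for $U^j$ with $j\ne2$, by $\delta\dot x=\varphi-x$. The fast Jacobian is triangular with negative diagonal, so Theorem \ref{thm:pers}(b) applies. Fix $\delta$.

Finally, let the node variable at $U$ be $Y_U=U^2e_2+\delta'\sum_{j\ne2}U^je_j$. Then $Q(Y_U)=(U^2)^2e_2+\delta'P$, where $P$ is polynomial in $U$ and $\delta'$. Impose
\begin{gather*}
\delta\dot U^2=(U^2)^2-U^2+C_1^2+\delta'P^2,\\
\delta'\dot U^1=H^1-U^1+\frac{\delta'}\delta P^1,\qquad
\delta'\dot U^j=-U^j+\frac{\delta'}\delta P^j\quad(j\ge3).
\end{gather*}
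Theorem \ref{thm:pers}(b) applies as $\delta'\downarrow0$. These equations say that $\dot Y_U-\delta^{-1}Q(Y_U)$ is affine, so the system has the form \eqref{eq:quad}. Each node reads at most one coordinate of each neighbour.
\end{proof}

\begin{proposition}[scalar couplings]\label{prop:scalar}
The tree systems
\begin{equation}\label{eq:normal}
\dot Y_a=Q(Y_a)+A_aY_a+b_a+\sum_{a'\sim a}\omega_{aa'}Y_{a'},\qquad\omega_{aa'}\in(0,\infty),
\end{equation}
whose outputs are positive multiples of node variables, stably realize $(F,R)$.
\end{proposition}
\begin{proof}
Start from Lemma \ref{lem:rank}. Since $n\ge2$, all $T_{aa'}$ are singular. A small perturbation therefore makes all $\det T_{aa'}$ and all $s_a$ positive.

The pairs $(A,-A)$ generate the Lie algebra $\mathfrak{sl}_n\oplus\mathfrak{sl}_n$, because their brackets $([A,B],[A,B])$ span the diagonal. So the pairs $(e^A,e^{-A})$ with small $A$ generate the group $SL_n(\R)\times SL_n(\R)$. Consequently, on every edge,
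\[
T_{aa'}=\lambda\,G_1G_2\cdots G_j,\qquad T_{a'a}=\lambda'\,G_j\cdots G_2G_1,
\]
with $\lambda,\lambda'>0$ and all $-G_i^{-1}$ Hurwitz.

Insert a node with variable $Y_*$ into this edge, governed by
\[
\delta\dot Y_*=\delta Q(Y_*)-G_1^{-1}Y_*+Y_a+\lambda G_2\cdots G_jY_{a'} .
\]
In the equations at $a$ and $a'$, make the replacements
\[
T_{aa'}Y_{a'}\ \longrightarrow\ Y_*-G_1Y_a,\qquad
T_{a'a}Y_a\ \longrightarrow\ \lambda'G_j\cdots G_2\,(Y_*-T_{aa'}Y_{a'}).
\]
At $\delta=0$ we have $Y_*=G_1Y_a+T_{aa'}Y_{a'}$, which restores the old system. So Theorem \ref{thm:pers}(b) applies. One new edge has positive scalar couplings, and the other has a factorization of length $j-1$. By induction all couplings become positive scalars. The substitution $Y_a\mapsto s_aY_a$ then gives \eqref{eq:normal}.
\end{proof}

\section{Sigma Flows on Trees}\label{sec:trees}

\begin{definition}[tree flow]
A \emph{tree flow} has a variable $w_a\in\Sc$ at each node of a finite tree and reads
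\begin{equation}\label{eq:tree}
\dot w_a=V(w_a)+\sum_{a'\sim a}\omega_{aa'}\Log_{w_a}(w_{a'}),\qquad\omega_{aa'}\ge0 .
\end{equation}
Its outputs are the coordinates $v$ of designated nodes.
\end{definition}

The coupling is the analogue, for the $\alpha$-connection, of the discrete tension field in \cite[Sec.~5.3]{CBP}. Equation \eqref{eq:tree} is intrinsic, and in the coordinates $v$ its reaction term is $v_a$.

\subsection{Subdivision and Sources}

\begin{lemma}[discrete geodesics]\label{lem:chain}
Let $\gamma$ be the geodesic between fixed points $x_0,x_l\in\Sc$. The system $\dot x_i=\Log_{x_i}(x_{i-1})+\Log_{x_i}(x_{i+1})$, $0<i<l$, has the equilibrium $x_i=\gamma(i/l)$, and its Jacobian there is Hurwitz.
\end{lemma}
\begin{proof}
Configurations on a straight line through $x_0$ and $x_l$ form an invariant set. In an affine parameter, the system on this set is the discrete heat equation with Dirichlet conditions. Modulo the direction of the line, \eqref{eq:log} shows that the linearization is
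\[
\dot y_i=k_i^-(y_{i-1}-y_i)+k_i^+(y_{i+1}-y_i),\qquad k_i^\pm>0,\quad y_0=y_l=0 .
\]
Both diagonal blocks are Hurwitz by the discrete maximum principle.
\end{proof}

A point $q\in\Sc$ is a \emph{source with gap $\lambda_0>0$} if it is the value of a node at an equilibrium of some tree flow whose eigenvalues all satisfy $|\mathrm{Re}\,\lambda|>\lambda_0$. It is \emph{stable} if these eigenvalues have negative real part. Attaching a copy of that tree by an edge with one zero weight supplies a term $\omega\Log_w(q)$, with any $\omega\ge0$, to a node of another tree flow.

\begin{lemma}[existence of sources]\label{lem:source}
There are $\lambda_0>0$ and a ball $\mathcal U$ centered at $o$ all of whose points are sources with gap $\lambda_0$. If $\alpha<1$, they are stable sources.
\end{lemma}
\begin{proof}
We first find $c$ sources whose convex hull is a neighbourhood of $o$.

Let $\alpha<1$, so that $\beta>0$. Consider the star
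\[
\dot x=V(x)+K\sum_{i=1}^c\Log_x(x_i),\qquad\dot x_i=V(x_i)+\omega\Log_{x_i}(x)
\]
at $x=o$, $x_i=(1-c\eta)\mathbf u_i+\eta\mathbf 1$, with $K=|\log\eta|$ and $\eta\downarrow0$. The function $\sigma$ is bounded above and below by positive constants. The vector $V(x_i)$ is a positive multiple of $x_i-o$ of size $O(\eta K)$. So the configuration is an equilibrium for a suitable positive $\omega=O(\eta K)$.

We have $|\dd\sigma(w)|\le C\big(1+(\min_jw_j)^{1/\beta-1}\big)$. This bound is integrable along the segment from $x_i$ to $o$, uniformly in $\eta$, so the first derivatives of $\bar\sigma$ at $(x_i,o)$ are bounded. The Jacobian of the star therefore has the following blocks.
\begin{itemize}
\item The derivatives of $\omega\Log_{x_i}(x)$ are $O\big(K(\eta+\eta^{1/\beta})\big)$ and tend to zero.
\item Using the $n$ small components of $x_i$ as coordinates, $DV(x_i)=-KI+O(1)$.
\item The derivatives of $K\Log_x(x_i)$ with respect to $x_i$ are $O(K)$.
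\item The matrix $\sum_iD_x\Log_x(x_i)$ commutes with all permutations of the labels, so it is scalar. Each summand has trace $-1-(n-1)\bar\sigma(o,x_i)/\sigma(o)$. Hence the scalar lies in $[-C,-1]$.
\end{itemize}
Every limit of the Jacobian divided by $K$ is thus block triangular and Hurwitz. For small $\eta$, the points $x_i$ are stable sources.

Let $\alpha>1$. A single node at $o$ is a source, because $DV(o)=I$. The substitution $x=o+\eta Y$ transforms $\dot x=V(x)+(1+\eta)\Log_x(o)$ into $\dot Y=\eta\big(Q(Y)-Y+O(\eta)\big)$. The zeros $\mathbf a_i$ of $Q(Y)-Y$ are hyperbolic. For a small fixed $\eta$ they give the required sources $o+\eta\mathbf a_i+O(\eta^2)$.

In either case fix a common gap $\lambda_0$. Let $\mathcal S$ be the set of sources with this gap, required to be stable if $\alpha<1$. Join a new node to two points of $\mathcal S$ with equal large weights. By Lemma \ref{lem:chain} with $l=2$ and the implicit function theorem, we obtain a point of $\mathcal S$ arbitrarily close to their geodesic midpoint. So the closure of $\mathcal S$ is convex, and its interior contains a ball $\mathcal U$ about $o$.

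Given $q\in\mathcal U$, choose $q_1,\dots,q_c\in\mathcal S$ very close to $q$, with $q$ in the interior of their convex hull. There are $\theta_i>0$ and $\theta_i'\in\R$ with $\sum\theta_i\Log_q(q_i)=0$ and $\sum\theta_i'\Log_q(q_i)=-V(q)$. A node joined to the $q_i$ with weights $K\theta_i+\theta_i'$ has the equilibrium $q$. Each $D_q\Log_q(q_i)$ is close to $-I$, so taking $K$ large shows that $q\in\mathcal S$.
\end{proof}

\subsection{Linear Response}

We use two kinds of \emph{attachments} to a node $w$ near $o$. Each has a \emph{force} $f\in T_0$ and a \emph{response} $A\in\End(T_0)$.
\begin{enumerate}[(I)]
\item A source $x=q\in\mathcal U$ contributes $\Log_w(q)$. Its force and response are the value and the derivative of this term at $w=o$.
\item Let $\alpha=-1$, so that $\Log_w(x)=x-w$. Given $q\in\Sc$ and a large $K$, attach a node governed by
\[
\dot x=V(x)+(w-x)+K(q'-x),\qquad q'=q-\frac{V(q)+o-q}K .
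\]
We take $q\in\mathcal U$, so that $q'\in\mathcal U$ is a source. For $w=o$, the point $x=q$ is an equilibrium with Hurwitz Jacobian. It continues to an equilibrium $x(w)$. The value and the derivative of $x(w)-w$ at $o$ are
\[
f=q-o,\qquad A=\big((K+1)I-DV(q)\big)^{-1}-I .
\]
\end{enumerate}

\begin{lemma}[all responses occur]\label{lem:response}
For every $A\in\End(T_0)$ there are finitely many attachments $(f_j,A_j)$, weights $\theta_j\ge0$ and $\tau\in\R$ with
\[
\sum_j\theta_jf_j=0,\qquad\sum_j\theta_jA_j+\tau I=A .
\]
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the cone of all pairs $\sum\theta_j(f_j,A_j)+(0,\tau I)$. It is invariant under permutations of the labels. The sum of all permuted copies of a pair has the form $(0,\tau I)$. Hence $\mathcal L$ contains the negative of each of its elements and is a vector space. In particular, if an analytic family lies in $\mathcal L$, so do its homogeneous Taylor terms.

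For type (I) with $q=o+y$, the term of degree one is $(y,0)$. Thus $\mathcal L=T_0\times\mathcal A$ for a permutation invariant subspace $\mathcal A\ni I$ of $\End(T_0)$.

Suppose that $\alpha\ne-1$. Modulo $I$, the response of type (I) is
\[
\frac1{\sigma(o)}\;y\otimes\int_0^1(1-s)\,\Pi_0\nabla\sigma(o+sy)\,\dd s .
\]
Since $\alpha\notin\{-1,0\}$ means $\nu\notin\{1,2\}$, the expansion \eqref{eq:sigma} shows that $\mathcal A$ contains $y\otimes y$ and $y\otimes\Pi_0(y^2)$ for all $y\in T_0$.

Suppose that $\alpha=-1$. Expanding the response of type (II) in powers of $1/(K+1)$ gives $DV(q)\in\mathcal A$. For $q=\sm(y)$, modulo $I$,
\[
DV(q)\equiv\Pi_0\operatorname{Diag}(y)-(\Pi_0q)\otimes y,\qquad
\Pi_0q=\frac yc+\frac{\Pi_0(y^2)}{2c}+O(|y|^3).
\]
Hence $\mathcal A$ contains $y\otimes y$ and $\Pi_0(y^2)\otimes y$.

In both cases $\mathcal A$ contains all symmetric maps. For $y=\mathbf u_1-\mathbf u_2$, the vector $\Pi_0(y^2)$ is nonzero and orthogonal to $y$, so $\mathcal A$ also contains a nonzero antisymmetric map. The representation $\Lambda^2T_0$ of the symmetric group is irreducible \cite[Prop.~3.12]{FH}. Therefore $\mathcal A=\End(T_0)$.
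\end{proof}

\begin{remark}[role of the Levi-Civita connection]
This is the only step that uses $\alpha\ne0$. For $\alpha=0$, the function $\sigma(w)=|w|^{-2}$ is radial about $o$, and all responses of type (I) are symmetric.
\end{remark}

\subsection{Amplification and Universality}

The quadratic systems will appear at a small scale around the barycenter. The next lemma restores the full amplitude.

\begin{lemma}[amplification]\label{lem:amp}
For $B,\delta>0$ there is $\delta_0>0$ with the following property. Suppose that, on a normally hyperbolic manifold of a tree flow, some node satisfies
\[
|v_0|\le Bs,\qquad|\dot v_0|\le\theta s,\qquad\text{where } 0<s<1,\quad\theta(1+|\log s|)\le\delta_0 .
\]
Then one can attach a path to this node so that the enlarged tree flow has a normally hyperbolic invariant graph over the manifold, with the same expanding rank, on which the last node satisfies $|v_J-v_0/s|\le\delta$.
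\end{lemma}
\begin{proof}
Assume $\delta\le1$. Constants in this proof depend only on $B$. For a large integer $J$ put $\lambda=s^{-1/J}$, $K=\lambda/(\lambda-1)$ and $s_j=\lambda^js$. Then $s_J=1$, $\sum_{j\le J}s_j\le K$ and $J\le K|\log s|$, and $K\to\infty$ as $J\to\infty$. Attach the path
\begin{equation}\label{eq:amp}
\dot v_j=v_j+K\Log_{v_j}(v_{j-1})=-(K-1)(v_j-\lambda v_{j-1})+KE(v_j,v_{j-1}),
\end{equation}
for $1\le j\le J$, with zero weights in the reverse direction. Here $E(v,v')=\Log_v(v')-(v'-v)$. On bounded sets, $|E|\le C|v-v'|^2$ and $|DE|\le C|v-v'|$.

We construct the graph node by node, maintaining the bounds
\begin{equation}\label{eq:ind}
|v_j|\le(B+1)s_j,\qquad|\dot v_j|\le s_j .
\end{equation}
Suppose that they hold up to $j-1$. The difference $y=v_j-v_{j-1}$ satisfies
\[
\dot y=-(K-1)y+v_{j-1}-\dot v_{j-1}+KE .
\]
For large $K$, the tube $|y|\le2(B+2)s_j/K$ is strictly forward invariant, and the fibre derivative on it is $-(K-1)I+O(s_j)$. Theorem \ref{thm:pers}(c) gives an invariant graph in this tube.

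Differentiate \eqref{eq:amp} in time and evaluate at a maximum of $|\dot v_j|$ on the graph. This yields
\[
\max|\dot v_j|\le\lambda(1+Cs_j/K)\max|\dot v_{j-1}| .
\]
Since $\sum s_j\le K$, it follows that $|\dot v_j|\le C\theta s_j$. Returning to \eqref{eq:amp}, we find
\[
\Big|\frac{v_j}{s_j}-\frac{v_{j-1}}{s_{j-1}}\Big|\le C\Big(\frac{s_j}{K^2}+\frac\theta K\Big),
\qquad\text{hence}\qquad
\Big|\frac{v_j}{s_j}-\frac{v_0}s\Big|\le C\Big(\frac1K+\theta|\log s|\Big).
\]
For small $\delta_0$ and large $K$, these estimates imply \eqref{eq:ind} and, at $j=J$, the assertion.
\end{proof}

\begin{proposition}[universality of tree flows]\label{prop:tree}
Tree flows realize $(F,R)$. If $\alpha<1$, they do so stably.
\end{proposition}
\begin{proof}
Take a system \eqref{eq:normal} that realizes $(F,\beta R)$ with the desired accuracy. At each node $a$, apply Lemma \ref{lem:response} to $A_a+\sum_{a'}\omega_{aa'}I$. Let $x_{aj}$ be the resulting attachments, with weights $\theta_{aj}$ and scalar $\tau_a$. Consider
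\begin{multline*}
\dot w_a=V(w_a)+(1-\eps\tau_a)\Log_{w_a}(o+\eps^2b_a)\\
+\eps\sum_{a'\sim a}\omega_{aa'}\Log_{w_a}(w_{a'})+\eps\sum_j\theta_{aj}\Log_{w_a}(x_{aj}),
\end{multline*}
where the sources are treated as constants for now.

Substitute $w_a=o+\eps Y_a$, write each node of type (II) as $x=q+\eps\hat x$, and use the time $t'=\eps t$. The nodes of type (II) satisfy
\[
\eps\frac{\dd\hat x}{\dd t'}=\big(DV(q)-(K+1)I\big)\hat x+Y_a+O(\eps).
\]
In the equation for $w_a$, the forces of the attachments cancel, and the second term cancels the linear part of $V$. By \eqref{eq:Q}, the equations for $\dd Y_a/\dd t'$ extend smoothly to $\eps=0$. Eliminating $\hat x$ at $\eps=0$ gives exactly \eqref{eq:normal}. Theorem \ref{thm:pers}(b), or (a) if there are no nodes of type (II), provides an attracting invariant manifold. In the time $t$, its tangential rate is $O(\eps)$.

Now replace each constant source by a copy of its tree. The product of the manifold with the equilibria of these trees is invariant. The linearization is block triangular and the gap $\lambda_0$ does not depend on $\eps$. So the product is normally hyperbolic for small $\eps$, and attracting if $\alpha<1$.

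An output of \eqref{eq:normal} has the form $Y_a/s_a$ with $s_a>0$ and approximates $\beta R_a$. At the corresponding node, $v_a=c\eps Y_a/\beta+O(\eps^2)$ and $\dot v_a=O(\eps^2)$. Apply Lemma \ref{lem:amp} to each such node with $s=c\eps s_a$ and $\theta=O(\eps)$. Its hypothesis holds because $\eps|\log\eps|\to0$. The ends of the attached paths are the required outputs.
\end{proof}

\section{Sigma Flows on Manifolds}\label{sec:pde}
\subsection{Construction of the Metric}\label{sec:metric}

Consider a tree flow with positive weights. Since a tree has no cycles, there are $\mu_a>0$ such that
\[
\Omega_e:=\mu_a\omega_{aa'}=\mu_{a'}\omega_{a'a}\qquad\text{for every edge }e=aa'.
\]
They may be multiplied by a common large factor.

Associate $M$ with one node and a sphere $S^d$ with each other node. Remove one ball for each incident edge to obtain the \emph{bodies} $B_a$. Give $B_a$ a fixed metric of volume $\mu_a$ in which every boundary component has a collar isometric to $[-1,0]\times S^{d-1}$. The complement of the collars is the \emph{core}. Joining the bodies by cylinders $[0,1]\times S^{d-1}$ along the edges produces $M\#S^d\#\cdots\#S^d\cong M$.

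A cylinder together with its two collars is a \emph{neck} $[-1,2]\times S^{d-1}$. Fix a smooth $\vartheta\colon\R\to[0,1]$ that is supported in $(-\frac12,\frac32)$ and equals $1$ near $[0,1]$. Give the neck of $e$ a warped metric $\dd s^2+\varrho(s)^2g_{S^{d-1}}$ extending that of the collars. We require its cross-sectional area $S(s)$ to be a smooth nondecreasing function of $|s-\frac12|$ with
\[
\int_{-1}^2\frac{\vartheta}{S}\,\dd s=\frac1{\eps\Omega_e},\qquad\int_0^1S\,\dd s\le2\eps\Omega_e .
\]
For small $\eps$, this is achieved by making $S$ equal to a suitable constant $(1+O(\eps))\eps\Omega_e$ on $[\eps^2,1-\eps^2]$. Call the resulting smooth metric $g_\eps$, and set
\[
h=\eps g_\eps .
\]

Let $\pi_af$ be the mean of $f$ over $B_a$, and $\pi=(\pi_a)_a$. From now on $C$ denotes constants independent of $\eps$, while $C_\eps$ may depend on $\eps$. On the neck from $a$ to $a'$ define
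\[
\xi_e(s)=\eps\Omega_e\int_{-1}^s\frac\vartheta S .
\]
This function increases from $0$ to $1$, and it is within $C\eps$ of these values on the respective collars. Moreover, $\Delta_h\xi_e=\Omega_e\vartheta'/S$ is bounded and supported in the collars. Its $g_\eps$-integrals over the two collars are $\Omega_e$ and $-\Omega_e$. Extending by zero outside the necks, put
\[
\Xi=\sum_e|\dd\xi_e|_h^2,\qquad\chi=\sum_e\xi_e(1-\xi_e).
\]
Then
\begin{equation}\label{eq:chi}
0\le\chi\le\tfrac14,\qquad-\Delta_h\chi\ge2\Xi-C,\qquad\chi\le C\eps\ \text{ on the bodies}.
\end{equation}
On each neck let $\chi_0(s)$ solve $-\Delta_{g_\eps}\chi_0=\frac12$ with zero boundary values. The monotonicity of $S$ gives $|\chi_0'|\le\frac12|s-\frac12|$, so $0\le\chi_0\le\frac9{16}$.

\begin{lemma}[mixing within the bodies]\label{lem:heat}
For continuous $f$ and $t\ge\sqrt\eps$,
\[
\|e^{t\Delta_h}f\|_\infty\le\max_a|\pi_af|+C\eps^{1/4}\|f\|_\infty .
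\]
\end{lemma}
\begin{proof}
Let $\|f\|_\infty=1$ and $u(\tau)=e^{\tau\Delta_{g_\eps}}f$. Norms in this proof refer to $g_\eps$. By the maximum principle it suffices to estimate $u(T)$ for $T=\eps^{-1/2}$.

The volume is bounded, so the spectral theorem gives $\|\dd u(\tau)\|_2\le C\tau^{-1/2}$. Orient the edges at $a$ away from $a$. Let $\zeta_a$ equal $1$ on the core of $B_a$, $1-\xi_e$ on the adjacent necks, and $0$ elsewhere. Then $\|\dd\zeta_a\|_2^2\le C\eps$ and $\|\zeta_a-1_{B_a}\|_1\le C\eps$. Thus $|\frac{\dd}{\dd\tau}\int u\zeta_a|\le C\sqrt{\eps/\tau}$, and
\[
|\pi_au(\tau)-\pi_af|\le C\eps^{1/4}\qquad(\tau\le T).
\]
The Poincar\'e inequality on the fixed body gives $\|u-\pi_af\|_{L^2(B_a)}\le C\eps^{1/4}$ for $\tau\in[T/4,T]$. By interior parabolic estimates, $|u-\pi_af|\le C\eps^{1/4}$ on the core for $\tau\in[T/2,T]$. On each neck, compare $\pm u$ with the supersolution
\[
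\max_a|\pi_af|+C\eps^{1/4}+(1+\chi_0)e^{-(\tau-T/2)/4}.\qedhere
\]
\end{proof}

\subsection{Reduction to the Tree}

\begin{proposition}[from trees to metrics]\label{prop:pde}
Let $\mathcal Y$ be a normally hyperbolic manifold of a tree flow, with node values $y_a$ in the coordinates $v$. There is a sequence of smooth metrics on $M$ for which \eqref{eq:v} inherits $\mathcal Y$ in $C^1(M,T_0)$. Convergence of the variables means that $\sup_{B_a}|v-y_a|\to0$ uniformly on $X$, where the $B_a$ are disjoint domains that may depend on the metric.
\end{proposition}
\begin{proof}
We estimate complex solutions uniformly and then apply Cauchy's estimates.

\emph{Step 1: short edges.} Let $\mathcal K\subset T_0$ be a compact set whose interior contains all geodesic segments between adjacent node values on $\mathcal Y$. Choose $C_0\geq1$ and $\rho_0>0$ so that $\Gamma$ is holomorphic on the complex $2\rho_0$-neighbourhood of $\mathcal K$, with $\|\Gamma\|,\|D\Gamma\|\le C_0$ there. Put $C_1=8C_0^2+2C_0+1$. Decrease $\rho_0$ and choose $\eta>0$ so that
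\begin{equation}\label{eq:small}
8C_0\rho_0\le1,\qquad65\rho_0^2C_1\le\tfrac14,\qquad(16C_0^2+C_0)\eta^2\le\tfrac18 .
\end{equation}
Replace each edge $aa'$ by a path of $l$ edges. The nodes $a$ and $a'$ receive the weights $l\omega_{aa'}$ and $l\omega_{a'a}$ from their new neighbours, and the new nodes receive the weight $1/\delta$ from both sides. By Lemma \ref{lem:chain} and Theorem \ref{thm:pers}(b), the subdivided tree flow inherits $\mathcal Y$. By Theorem \ref{thm:pers}(a), its zero weights can be made positive.

Taking $l$ large, we may therefore assume that all weights are positive and that, on $\mathcal Y$, the edge geodesics $\gamma_e\colon[0,1]\to T_0$ lie in $\mathcal K$ and satisfy $|\gamma_e'|<\eta$. Fix this tree flow, denote it by $\phi^t$, and let $h$ be the metric of Section \ref{sec:metric}.

Choose a small complex neighbourhood $\mathcal V$ of $\mathcal Y$. For $y\in\mathcal V$ and $t\in[0,2]$, the point $\phi^ty$ and its edge geodesics depend holomorphically on $y$, with uniform bounds. The geodesics stay within $\rho_0$ of $\mathcal K$ and satisfy $|\gamma_e'|\le\eta$.

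\emph{Step 2: approximate solutions.} Let $\mathcal I(y)$ be the smooth map that equals $y_a$ on the cores and $\gamma_e\circ\xi_e$ on the necks. For $y\in\mathcal V$ put $\bar v(t)=\mathcal I(\phi^ty)$, so that $|\dd\bar v|^2\le\eta^2\Xi$. By the geodesic equation, the residual is
\[
\mathcal E:=\Delta_h\bar v+\Gamma_{\bar v}(\dd\bar v,\dd\bar v)+\bar v-\partial_t\bar v
=\sum_e\gamma_e'(\xi_e)\Delta_h\xi_e+\bar v-\partial_t\bar v .
\]
It is bounded. Along the trajectory $\phi^ty$, the tree equation gives
\[
\pi_a\mathcal E=\sum_{a'\sim a}\frac{\Omega_{aa'}}{\mu_a}\Log_{y_a}(y_{a'})+y_a-\dot y_a+O(\eps)=O(\eps).
\]

Write $\square=\partial_t-\Delta_h$. Let $v=\bar v+u$ be a complex solution of \eqref{eq:v}. As long as $|u|\le\rho_0$,
\[
\square u=\mathcal N+u+\mathcal E,\qquad
|\mathcal N|\le C_0\big(|\dd u|^2+2|\dd u||\dd\bar v|+|u||\dd\bar v|^2\big),
\]
where $\mathcal N=\Gamma_v(\dd v,\dd v)-\Gamma_{\bar v}(\dd\bar v,\dd\bar v)$. For any vector $z$ with $|z|\le\rho_0$, Young's inequality and \eqref{eq:small} yield
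\begin{equation}\label{eq:young}
2|z||\mathcal N|\le\tfrac12|\dd u|^2+\tfrac18\Xi\big(|z|^2+|u|^2\big).
\end{equation}
In particular,
\begin{equation}\label{eq:u2}
\square|u|^2\le-|\dd u|^2+\tfrac14\Xi|u|^2+C,\qquad|\square u|\le C(|\dd u|^2+\Xi+1).
\end{equation}

\emph{Step 3: gradient bound.} Bochner's formula and Young's inequality give
\[
\square|\dd u|^2\le-|\nabla\dd u|^2+C_1|\dd u|^4+C_\eps .
\]
Following Bernstein's method, consider $W=(64\rho_0^2+|u|^2)|\dd u|^2$. The cross term in $\square W$ is at most
\[
8\rho_0|\dd u|^2|\nabla\dd u|\le64\rho_0^2|\nabla\dd u|^2+\tfrac14|\dd u|^4 .
\]
By \eqref{eq:small} and \eqref{eq:u2},
\[
\square W\le-\tfrac12|\dd u|^4+C_\eps(1+|\dd u|^2)\le-W^2+C_\eps .
\]
So $W\le1/t+C_\eps$, whatever the initial gradient. In particular, the solution continues in $C^1$ as long as $|u|$ stays below $\rho_0$.

\emph{Step 4: stability.} We claim that, if $t_0\in[0,1]$ and both $\eps$ and $\|u(t_0)\|_\infty$ are smaller than a fixed constant, then the solution exists on $[t_0,2]$ and
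\begin{equation}\label{eq:stab}
\|u(t)\|_\infty\le C\big(\|u(t_0)\|_\infty+\eps^{1/8}\big).
\end{equation}
Let $G(t)=\int_{t_0}^te^{(t-s)\Delta_h}\mathcal E(s)\,\dd s$. Lemma \ref{lem:heat} and Step 2 give $\|G\|_\infty\le C\eps^{1/4}$. Put $z=u-G$ and $E=|z|^2+|G|^2$. Then
\[
\square E\le-2|\dd z|^2-2|\dd G|^2+2|z|\big(|\mathcal N|+|u|\big)+2|G||\mathcal E| .
\]
Since $\frac12|\dd u|^2\le|\dd z|^2+|\dd G|^2$ and $|u|^2\le2E$, inequality \eqref{eq:young} implies
\[
\square E\le\big(\tfrac38\Xi+3\big)E+C\eps^{1/4}
\]
while $2E\le\rho_0^2$. By \eqref{eq:chi}, the function $\big(\|u(t_0)\|_\infty^2+\eps^{1/4}\big)e^{C_2(t-t_0)}(1+\chi)$ is a supersolution for a large constant $C_2$ independent of $\eps$. The maximum principle, a continuity argument and Step 3 prove the claim.

\emph{Step 5: the initial layer.} Put $\rho=\eps^{1/16}$. Suppose that $\|u(0)\|_\infty\le2\rho$ and $\pi u(0)=O(\eps)$. By Step 4, the solution exists on $[0,2]$ with $|u|\le\rho_0$. We claim that
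\begin{equation}\label{eq:layer}
\|u(t)\|_\infty\le C\rho^2\qquad(1\le t\le2).
\end{equation}
Let $\ell$ be a real linear functional of norm one. By \eqref{eq:chi} and \eqref{eq:u2}, there are constants independent of $\eps$ for which $\ell(u)+C_3|u|^2-C_4\chi-C_5t$ is a subsolution of the heat equation. Hence
\[
\ell(u(t))\le e^{t\Delta_h}\ell(u(0))+4C_3\rho^2+C_4\chi+C_5t .
\]
Lemma \ref{lem:heat} and \eqref{eq:chi} show that $|u|\le C\rho^2$ on the bodies for $t\in[\sqrt\eps,2\sqrt\eps]$.

On a neck, the function $\Theta=1+\chi+\chi_0$ takes values in $[1,2]$ and satisfies $-\Delta_h\Theta\ge(\Xi+\frac1{5\eps})\Theta$ for small $\eps$. By \eqref{eq:u2} and comparison on the same time interval,
\[
|u|^2\le\Theta\Big(C\rho^4+C\eps+e^{-(t-\sqrt\eps)/(5\eps)}\Big).
\]
Thus $\|u(2\sqrt\eps)\|_\infty\le C\rho^2$. Now \eqref{eq:stab} with $t_0=2\sqrt\eps$ gives \eqref{eq:layer}, because $\eps^{1/8}=\rho^2$.

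\emph{Step 6: persistence.} We have $\pi\mathcal I(y)=y+O(\eps)$. By adding multiples of fixed bump functions supported in the cores, we obtain a holomorphic map $\tilde{\mathcal I}=\mathcal I+O(\eps)$ with $\pi\tilde{\mathcal I}(y)=y$. Use the coordinates
\[
v=\tilde{\mathcal I}(y)+z,\qquad y=\pi v,\qquad z\in Z_\eps:=\ker\pi\subset C^1,
\]
and give $Z_\eps$ the norm $\rho^{-1}\|z\|_\infty+\theta_\eps\|\dd z\|_\infty$. Here $\theta_\eps>0$ is chosen so small that the gradient bound of Step 3 contributes at most $\rho$ to this norm for $t\in[1,2]$. For $y\in\mathcal V$, complex $z$ of norm less than one, and $t\in[1,2]$, estimate \eqref{eq:layer} says that
\[
\Phi_\eps^t(y,z)=(\phi^ty,0)+O(\rho).
\]
These maps are holomorphic, since solutions of a semilinear equation with holomorphic nonlinearity depend holomorphically on their data. By Cauchy's estimates, the error is $O(\rho)$ in $C^r$ on a fixed smaller neighbourhood.

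To work in a single Banach space, take a sequence $\eps\to0$, form the $\ell^\infty$-sum of the spaces $Z_\eps$, and precompose $\Phi_\eps^t$ with the projection onto its own summand. The manifold $\mathcal Y\times\{0\}$ is normally hyperbolic for the limit $(y,z)\mapsto(\phi^ty,0)$, with the same expanding rank as $\mathcal Y$. Theorem \ref{thm:pers}(a) applies. The inherited manifold lies in the range of $\Phi^1_\eps$, so it is a normally hyperbolic manifold of \eqref{eq:v}. On it, $v-y_a\to0$ uniformly on $B_a$.
\end{proof}

\subsection{Universality of the Entropic Sigma-$\alpha$ Flow}

Fix any reference volume on $M$, for example the Lebesgue measure on the image torus.

\begin{theorem}[universality with a fixed metric]\label{thm:main}
Let $M$ be a closed connected manifold with $\dim M\ge2$, and let $c\ge3$, $m^2>0$ and $\alpha\notin\{0,1\}$. Let $F$ be a smooth vector field on a closed manifold $X$, let $\mathfrak R\colon X\times M\to\Sc$ be continuous, and let $r\ge2$ and $\delta>0$.

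Then there are a smooth metric $h$ on $M$, a constant $\kappa>0$, a vector field $\tilde F$ on $X$ with flow $\tilde\phi^t$, and a $C^r$ embedding $\iota\colon X\to C^1(M,\Sc)$ with the following properties.
\begin{enumerate}[(i)]
\item We have $\|\tilde F-F\|_{C^{r-1}}<\delta$, and $p(t)=\iota(\tilde\phi^{\kappa t}\xx)$ solves \eqref{eq:flow} for all $\xx\in X$ and $t\in\R$.
\item There is a compact set $D\subset M$, whose complement has reference volume less than $\delta$, such that
\[
|\iota(\xx)(x)-\mathfrak R(\xx,x)|<\delta\qquad\text{for all }\xx\in X,\ x\in D .
\]
\item The manifold $\iota(X)$ is normally hyperbolic. If $\alpha<1$, it attracts an open neighbourhood in $C^1(M,\Sc)$ exponentially.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose disjoint small closed balls $D_1,\dots,D_k$ whose union $D$ misses less than $\delta$ of the volume. By uniform continuity, they can be chosen together with smooth maps $R_a\colon X\to T_0$ such that $|\sm(R_a(\xx))-\mathfrak R(\xx,x)|<\delta/2$ for $x\in D_a$.

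Propositions \ref{prop:tree} and \ref{prop:pde} give a metric and an invariant manifold satisfying (i) and (iii), on which $p$ is $\delta/2$-close to $\sm(R_a)$ throughout the body of the $a$-th output. Since $M$ is connected and $d\ge2$, some diffeomorphism of $M$ maps every $D_a$ into the corresponding body: first shrink the balls towards their centers, then move the centers. Pulling back the metric and the solutions by this diffeomorphism gives (ii).
\end{proof}

\begin{corollary}[stable label cycles and chaos]
Let $c\ge3$, $m^2>0$, $\alpha<1$ and $\alpha\ne0$.
\begin{enumerate}[(a)]
\item Given measurable labelings $\mathfrak L_1,\dots,\mathfrak L_J\colon M\to\{1,\dots,c\}$ and $\delta>0$, there is a metric for which \eqref{eq:flow} has an exponentially attracting periodic orbit that visits them in cyclic order. At the $j$-th visit, the label $\mathfrak L_j(x)$ has probability greater than $1-\delta$ for all $x$ outside a set of reference volume less than $\delta$.
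\item There is a metric for which \eqref{eq:flow} has an attractor carrying a transitive Anosov flow. This attractor has positive topological entropy and infinitely many periodic orbits.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), approximate the labelings in measure by continuous maps to $\Sc$ and join these maps by a loop $\mathfrak R$. Take $X=S^1$ and $F$ without zeros. Then $\tilde F$ has no zeros either. For (b), let $F$ generate the geodesic flow of a closed hyperbolic surface. The Anosov property is $C^1$-open, and transitivity persists by structural stability.
\end{proof}

\section{Conclusion}\label{sec:concl}
\subsection{Summary}

\paragraph{Role of the connection.} On a given closed connected domain of dimension at least two, some fixed metric gives the entropic sigma-$\alpha$ flow a nonstationary recurrent solution if and only if $c\ge3$ and $\alpha\notin\{0,1\}$. For these parameters, no strict Lyapunov functional is available for all metrics. A convergence theorem must therefore restrict the metric or the mass parameter.

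\paragraph{Expressivity of a fixed metric.} For the same parameters, a metric can approximately store both a dynamical system and the images assigned to its states. If $\alpha<1$, which includes the mixture connection $\alpha=-1$, the stored motion is reached from an open set of initial data.

\subsection{Further Work}

Our metrics have very thin necks, and the proof gives no useful bound on their distortion or on the time factor $\kappa$. It does not decide whether oscillations occur for a flat metric. For $\alpha>1$, the sources of Lemma \ref{lem:source} are unstable, and we do not know whether attracting realizations exist.

\appendix
\section{Appendix -- Glossary of Symbols}\label{app}
\begin{tabular}{ll}
$c$, $n$, $d$ & number of labels, $n=c-1$, dimension of $M$\\
$p$, $v$, $w$ & probabilities, tangent coordinates, escort coordinates\\
$\beta$, $o$ & $(1-\alpha)/2$, barycenter of the simplex\\
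$V$, $\sigma$, $Q$ & reaction term, conductivity \eqref{eq:w}, quadratic part \eqref{eq:Q} of $V$\\
$\Log$ & inverse exponential map \eqref{eq:log} of the $\alpha$-connection\\
$X$, $F$, $R_a$, $\mathfrak R$ & prescribed phase space, vector field, outputs and images\\
$\omega_{aa'}$, $\mu_a$, $\Omega_e$ & tree weights, volumes of bodies, conductances of necks\\
$B_a$, $\pi_a$, $\xi_e$ & bodies, means over bodies, transition functions on necks
\end{tabular}

\end{document}
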